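# Beyond Known Partitions: An Exact Fundamental Lemma for Continuous Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Giacomelli et al. recently stated a version of Willems' fundamental lemma for piecewise affine (PWA) systems. It uses the true polyhedral partition, needs excitation that grows with the horizon and, as we show, accepts spurious trajectories after a switch. We correct it and remove the need for the partition. For noise-free, mode-labeled data from a system with $S$ modes and regressors in $\mathbb R^d$, we obtain three results. $(i)$ If the system is continuous and adjacent modes have different dynamics, a representation made only of Hankel matrices is exact at all horizons if and only if the data pass a test based on ranks and linear programs. Here $S\max\{d+1,S-1\}$ suitably placed data windows suffice. $(ii)$ With $O(dS^2)$ suitably placed windows, a second representation is exact for any continuous system. For discontinuous systems, it is exact on any prescribed compact set that avoids the switching surfaces. $(iii)$ The count in $(i)$ is optimal for $S\le d+2$ and data off the switching surfaces. In fixed dimension and under polytopic input constraints, order $S^{4/3}$ windows can be necessary even if all local models are known.

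**Index Terms—** Fundamental lemma; PWA systems; behavioral representation; experiment design.

## I. Introduction

The fundamental lemma [2] expresses all trajectories of a controllable linear system through one sufficiently rich experiment, and it underlies data-enabled predictive control [3]. It has been sharpened into rank conditions [4], carried over to affine systems [5], and paired with online experiment design [6]. Excitation has also been studied for switched systems [7], whose mode is an external signal.

In a PWA system, the mode is instead decided by the position of the regressor in a polyhedral partition. The data must therefore describe both the local dynamics and the place where each of them applies. The PWA fundamental lemma of Giacomelli, Lopez, Formentin, Müller and Breschi [1, Theorem 2] addresses the first task. For the second, its condition [1, (40)] calls the matrices of the true partition.

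Two other lines of work deal with unknown partitions. Block, Simchowitz and Tedrake [8] bound prediction regret under random perturbations, which does not yield an exact behavior. Closest to our aim, Xu et al. [9] build lattice expressions of continuous PWA control laws from sampled local laws. These are guaranteed to be exact on each sampled region in which the local laws keep their order, and there can be exponentially many such regions. We know of no earlier fundamental lemma that recovers a PWA behavior exactly without being given the partition.

*Contribution:* We first show that [1, Theorem 2] fails as stated, and we give a correct version for a known partition. Our main result then replaces the partition with sign constraints on Hankel coefficients, for continuous systems whose adjacent modes differ. It needs neither dwell time nor controllability, and its data requirement does not depend on the horizon. Once each mode satisfies a rank condition, every accepted trajectory is a true one, and at most $(S-1)(S-2)$ data updates can ever be triggered. A second representation covers all continuous systems, and discontinuous ones away from their switching surfaces. We also prove that no number of samples per mode depending only on $d$ is always enough. Finally, for continuous systems with pairwise distinct local models, we dispense with the mode labels and with the knowledge of $S$. All results concern noise-free data.

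*Outline:* Section II fixes the setting, and Section III treats a known partition. Section IV contains the main results and Section V the lower bounds. Unlabeled data and an example occupy Sections VI and VII. The longer proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$. Stacking, column space, conic hull and interior are denoted by $\operatorname{col}$, $\operatorname{im}$, $\operatorname{cone}$ and $\operatorname{int}$. Vector inequalities are entrywise.

## II. Setting & Goal

Let $u_t\in\mathbb R^{n_u}$ and $y_t\in\mathbb R^{n_y}$, let $\rho$ be the known lag, and define the regressor
$$z_t=\operatorname{col}(y_{[t-\rho,t-1]},u_{[t-\rho,t]})\in\mathbb R^d .$$
Regressors range over a known closed polyhedron $\mathcal Z$ with nonempty interior. The choice $\mathcal Z=\mathbb R^d$ is the one made in [1]. The set $\mathcal Z$ is the union of $S\ge2$ closed polyhedra $\mathcal P_i$, called *cells*, whose interiors are nonempty and pairwise disjoint. The dynamics are
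$$y_t=f_{s_t}(z_t),\qquad z_t\in\mathcal P_{s_t},\qquad f_i(z)=\Theta_i\operatorname{col}(z,1). \tag{1}$$
Both the cells and the matrices $\Theta_i$ are unknown.

Points lying in more than one cell form the *switching surfaces*, where any of the corresponding modes is allowed. Two cells are *adjacent* if their intersection has dimension $d-1$. The system is *continuous* if $f_i=f_j$ on $\mathcal P_i\cap\mathcal P_j$ for all $i,j$.

**Definition 1 (Windows and behavior).** A *window* is a vector $\omega=\operatorname{col}(z,1,y)$. The pair $(\omega,i)$ is *admissible* if $z\in\mathcal P_i$ and $y=f_i(z)$. The behavior $\mathcal B_L$ consists of all $(u_{[-\rho,L-1]},y_{[-\rho,L-1]},s_{[0,L-1]})$ for which $(\omega_t,s_t)$ is admissible for $t=0,\dots,L-1$. Dropping $s$ gives the *input/output behavior*.

The initial past is arbitrary, whereas [1] sets it to zero. A dataset is a finite list of admissible pairs, taken from one or several experiments. Until Section VI, we keep Assumptions 4 and 5 of [1].

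**Assumption 1 (Labeled data).** The number $S$ and the mode of each recorded window are known.

Let $H_i=\operatorname{col}(X_i,Y_i)$ have the windows of mode $i$ as columns, where $X_i$ holds the rows $\operatorname{col}(z,1)$. Up to row order, these are columns of the Hankel matrix of depth $\rho+1$, with a row of ones added. They are grouped by the mode of their *last* sample only.

Our goal is to describe $\mathcal B_L$, for every $L$, through $H_1,\dots,H_S$, and to find how many windows this takes.

## III. PWA behaviors from data with a known partition

### A. Why the modes must be coupled

In [1, (32), (37)], one picks a length-$L$ trajectory of each affine mode independently. Sample $t$ is then read from the trajectory of mode $s_t$. Nothing carries the past across a switch.

Consider the example of [1, Section VI],
$$y_t=\begin{cases}-0.3y_{t-1}+1.4u_{t-1},& y_{t-1}<0\quad(\text{mode }1),\\ 0.9y_{t-1}+0.15u_{t-1},& y_{t-1}\ge0\quad(\text{mode }2).\end{cases}$$
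Data that are persistently exciting of any order can be collected in each mode. It suffices to use inputs in $[-2,-1]$ from $y=-1$, and inputs in $[1,2]$ from $y=1$. Now take a zero past, $L=3$, and
$$u=(-1,0,0),\qquad y=(0,-0.15,\eta),\qquad s=(2,2,1).$$
The first two samples begin a trajectory of mode 2. For every $\eta$, some trajectory of mode 1 ends with the third sample. The mode condition [1, (40)] holds and does not involve $\eta$. Hence [1, Theorem 2] accepts every $\eta\in\mathbb R$, although the system produces only $\eta=0.045$.

### B. Representing one window at a time

The remedy is to chain overlapping windows, as in data-driven simulation [10]. We use the mode-wise version of the affine rank condition of [4], [5]:
$$\operatorname{rank}X_i=d+1\qquad\text{for all }i\in[S]. \tag{2}$$

**Lemma 1 (Known partition).** Under Assumption 1, the conditions
$$z_t\in\mathcal P_{s_t},\qquad \omega_t\in\operatorname{im}H_{s_t},\qquad t=0,\dots,L-1,$$
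characterize $\mathcal B_L$ for all $L\geq1$ if and only if (2) holds.

*Proof:* We have $Y_i=\Theta_iX_i$. Under (2), $\operatorname{im}H_i$ is thus the graph of $\Theta_i$, so $\omega\in\operatorname{im}H_i$ means $y=f_i(z)$. If (2) fails for mode $i$, some $z\in\mathcal P_i$ has $\operatorname{col}(z,1)\notin\operatorname{im}X_i$, and an element of $\mathcal B_1$ is missed. ∎

## IV. PWA behaviors from data without the partition

### A. An exact representation

**Assumption 2 (Continuity and effective switching).** The system is continuous, and $\Theta_i\ne\Theta_j$ whenever $\mathcal P_i$ and $\mathcal P_j$ are adjacent.

When the set $E_{ij}=\{z:f_i(z)=f_j(z)\}$ is a hyperplane, we call it a *hinge*, following Breiman [11]. Under Assumption 2, adjacent cells meet along their hinge. We do not know which cells are adjacent, however, and the hinge of two non-adjacent cells may cut through either of them. The next condition lets the data discard such hinges.

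**Definition 2 (Crossing condition).** The data satisfy the *crossing condition* if, whenever a hinge $E_{ij}$ meets $\operatorname{int}\mathcal P_i$, there are recorded regressors of mode $i$ strictly on both sides of it.

Let $\mathcal N_i=\{j:\operatorname{rank}[H_i\ \ H_j]=d+2\}$. We say that $(\omega,i)$ is *accepted* if $z\in\mathcal Z$ and there are vectors $g,a_j,b_j$ with
$$\omega=H_i\,g,\qquad\quad \omega=H_i\,a_j+H_j\,b_j,\quad a_j\ge0\quad\text{for all }j\in\mathcal N_i. \tag{3}$$
Let $\widehat{\mathcal B}_L$ be defined as $\mathcal B_L$, with "accepted" in place of "admissible".

**Theorem 1 (Partition-free PWA fundamental lemma).** Let Assumptions 1 and 2 hold.

(a) If (2) holds, then $\widehat{\mathcal B}_L\subseteq\mathcal B_L$ for all $L\ge1$.

(b) We have $\widehat{\mathcal B}_L=\mathcal B_L$ for all $L\ge1$ if and only if the data satisfy (2) and the crossing condition.

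*Proof:* Deferred to Appendix B. ∎

**Remark 1 (Use in predictive control).** For a fixed mode sequence, the constraints (3) are linear. By part (a), every prediction they allow is a true trajectory, even before the crossing condition is met. □

### B. Checking & completing the data

Although Definition 2 mentions the unknown cells, it can be verified from the data. It can also be enforced online. We call (1) *controllable in $T$ steps* if every regressor in $\mathcal Z$ can be driven to every other one in at most $T$ steps.

**Theorem 2 (Verification and experiment design).** Let Assumptions 1 and 2 hold.

(a) If (2) holds, the crossing condition can be decided from the data with at most $S(S-1)$ linear programs.

(b) There are $S\max\{d+1,S-1\}$ open balls in $\mathcal Z$, depending on the system, such that every dataset with a regressor in each ball satisfies (2) and the crossing condition.

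(c) Start from data satisfying (2), and append each newly measured pair that is not accepted. Whatever the input, at most $(S-1)(S-2)$ pairs are ever appended. If the system is controllable in $T$ steps, an input computed online from the data achieves the crossing condition along one trajectory within $T(S-1)(S-2)$ steps.

*Proof:* Deferred to Appendix C. ∎

The first guarantee in (c) is of the "knows what it knows" type [12]. The second follows the exploration principle of Kearns and Singh [13].

### C. Repeated local models & discontinuities

Without Assumption 2, a cell boundary need not lie on a hinge. We then rule out modes by convexity, in the spirit of Cover's unambiguous generalization [14]. Mode $j$ is *excluded* at $z$ if
$$\operatorname{col}(z,1)=X_l\,a-X_j\,b\qquad\text{for some }l\ne j,\ a>0,\ b>0. \tag{4}$$
Let $\mathcal S(z)$ be the set of modes not excluded at $z$. For a window with $z\in\mathcal Z$, consider the test
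$$\omega\in\operatorname{im}H_j\qquad\text{for all }j\in\mathcal S(z). \tag{5}$$

For continuous systems, we extend this test as in the lattice approach [9]. A *chamber* is a connected component of $\operatorname{int}\mathcal Z$ minus all hinges. Under (2), the chambers are determined by the data. The extended test is:
$$\begin{gathered}\text{some chamber has } z \text{ in its closure and contains a point } z'\\ \text{such that }\omega\in\operatorname{im}H_j\text{ for all }j\in\mathcal S(z').\end{gathered}\tag{6}$$

**Theorem 3 (General PWA systems).** Let Assumption 1 hold, and set $\bar N=(d+1)S(S+1)/2$.

(a) Under (2), every window satisfying (5) is admissible for some mode. Let $M\subset\mathcal Z$ be compact and disjoint from the switching surfaces. There are at most $\bar N$ open balls in $\mathcal Z$ such that, for every dataset with a regressor in each, (2) holds and (5) characterizes the admissible windows with $z\in M$.

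(b) Let the system be continuous. Under (2), every window satisfying (6) is admissible for some mode. There are at most $\bar N$ open balls in $\mathcal Z$ such that, for every dataset with a regressor in each, (2) holds and imposing (6) at every time characterizes the input/output behavior for all $L$.

*Proof:* Deferred to Appendix D. ∎

**Remark 2 (Why continuity matters).** Let $\mathcal Z=\mathbb R^d$, let the local models not all coincide, and let the data avoid the switching surfaces. Translate the whole partition slightly, across a boundary between two different local models. The data are preserved, but the input/output behavior changes. Such data therefore never determine the behavior among possibly discontinuous systems. □

## V. Is it enough to excite each mode?

According to the discussion after [1, Assumption 6], excitation of each mode allows the partition to be reconstructed. We show that this fails even for continuous systems, whichever method is used.

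Call a dataset *informative* if all systems that satisfy Assumption 2, have the given $\mathcal Z$ and $S$, and admit the labeled data have the same input/output behavior. By Theorems 1(a) and 2(b), each system satisfying Assumption 2 has an informative dataset with $S\max\{d+1,S-1\}$ windows, all off the switching surfaces.

**Theorem 4 (Lower bounds).**

(a) For every $\mathcal Z$ and $S$, there is a system satisfying Assumption 2 for which every informative dataset avoiding the switching surfaces has at least $S(d+1)$ windows.

(b) Let $n\ge3$, $S=4n^3+8n^2$ and $n_u=11$, with $\rho$ and $n_y$ arbitrary. There are a polytope $\mathcal U$ and a continuous system on $\mathcal Z=\{z_t:u_t\in\mathcal U\}$, with $S$ pairwise distinct local models, for which every informative dataset has at least
$$n^4>(S/7)^{4/3}$$
windows. This remains true if all the $\Theta_i$ are known.

*Proof:* Deferred to Appendix E. ∎

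For $S\le d+2$, the count in Theorem 2(b) is thus optimal for data off the switching surfaces. It also equals the number of windows that Lemma 1 needs when the partition is known. For large $S$, the partition can cost more samples than all the local models together.

## VI. The impact of unknown modes

We now drop Assumption 1. A *fit* is a finite set of affine maps such that each recorded window is reproduced by at least one of them. Choose a fit of least cardinality. Keep the windows reproduced by exactly one of its maps, and label them with that map. The counting argument that justifies this step is familiar from switched system identification [15].

**Corollary 1 (Unknown labels and number of modes).** Let the system be continuous, with pairwise distinct local models. There are $S(Sd+1)$ open balls in $\mathcal Z$ with the following property. For every unlabeled dataset with a regressor in each ball, the procedure above returns $S$, and (3) characterizes $\mathcal B_L$ for all $L$, up to the numbering of the modes.

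*Proof:* In the proof of Theorem 2(b), take $Sd+1\ge\max\{d+1,S-1\}$ points per cell. Choose them off all the proper affine subspaces $E_{ij}$, with any $d+1$ of them affinely independent. These properties persist in small balls.

In a fit with at most $S$ maps, one map reproduces $d+1$ of the corresponding windows of mode $i$, so it equals $f_i$. Hence $\{f_1,\dots,f_S\}$ is the unique smallest fit. All retained windows are labeled correctly, and those in the balls are retained. Theorem 1 now applies. ∎

Finding a smallest fit is a combinatorial problem, and we make no efficiency claim for it. Also, the test of Theorem 2(a) presupposes that all modes have been found.

## VII. Illustrative example

Let $y_t=\varphi(y_{t-1})+u_t$, where $\varphi(\xi)$ equals $\xi$ for $\xi\le0$, $-\xi$ for $0\le\xi\le1$, and $2\xi-3$ for $\xi\ge1$. Here $S=d=3$. The hinges $E_{12}$, $E_{23}$ and $E_{13}$ lie at $y_{t-1}=0$, $1$ and $3$.

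Take four windows per mode that satisfy (2), all with $y_{t-1}<3$. Then (3) recovers the first two cells exactly, although no sample need be close to a boundary. It accepts mode 3 only for $1\le y_{t-1}\le3$. The test of Theorem 2(a) detects the gap, because no other mode is accepted at $y_{t-1}=3$. One window with $y_{t-1}>3$ makes the representation exact at every horizon.

## VIII. Conclusions

For continuous PWA systems, polynomially many suitably placed, noise-free, labeled windows describe the input/output behavior exactly, with no knowledge of the partition. When adjacent modes differ, exactness can be certified by linear programming. If the system is also controllable, exactness can be reached online from any data satisfying (2).

The crossing condition is necessary for representation (3), but we do not claim that it is necessary for informativity. In fixed dimension, the gap between the lower bound of order $S^{4/3}$ and the upper bound of order $S^2$ remains open. So does the treatment of noise.

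## Appendix

### A. Useful facts on polyhedral partitions

**(F1)** For $i\ne j$, the cells have disjoint interiors. Hence there is a nonconstant affine function $h_{ij}=-h_{ji}$ that is nonnegative on $\mathcal P_i$ and nonpositive on $\mathcal P_j$. A facet of $\mathcal P_i$ not contained in $\partial\mathcal Z$ is covered by other cells, so it shares a $(d-1)$-dimensional piece with one of them. Consequently,
$$\mathcal P_i=\{z\in\mathcal Z: h_{ij}(z)\ge0\text{ for all }j\text{ adjacent to }i\}. \tag{7}$$

**(F2)** Let $O\subseteq\mathcal Z$ be open and convex. Any two cells meeting $O$ are joined by a chain of adjacent cells whose consecutive intersections meet $O$. To see this, follow a generic segment in $O$, which avoids all intersections of dimension at most $d-2$. In particular, the adjacency graph is connected.

**(F3)** If the system is continuous, $i$ and $j$ are adjacent, and $\Theta_i\ne\Theta_j$, then $E_{ij}=\{h_{ij}=0\}$. Indeed, both sets are proper affine subspaces containing $\mathcal P_i\cap\mathcal P_j$.

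### B. Proof of Theorem 1

Condition (2) is necessary in (b) by the argument of Lemma 1. We assume it from now on.

Let $\mathcal L_i$ be the list of closed half-spaces that are bounded by a hinge $E_{ij}$ and contain all recorded regressors of mode $i$. By (2), each $j$ contributes at most one. Let $K_i$ be the intersection of $\mathcal Z$ with these half-spaces. We claim that
$$(\omega,i)\text{ is accepted}\iff z\in K_i\text{ and }y=f_i(z). \tag{8}$$

The first equation in (3) means $y=f_i(z)$. Since $\operatorname{im}H_i$ and $\operatorname{im}H_j$ are graphs,
$$\operatorname{rank}[H_i\ \ H_j]=d+1+\operatorname{rank}(\Theta_i-\Theta_j).$$
Thus $j\in\mathcal N_i$ exactly when $f_i-f_j=c\,\ell$ for a vector $c\neq0$ and a scalar affine function $\ell\not\equiv0$. The hinges correspond to nonconstant $\ell$.

Let $z^k$ be the recorded regressors of mode $i$. For $\omega\in\operatorname{im}H_i$, we have $\omega-H_ia\in\operatorname{im}H_j$ if and only if
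$$\ell(z)=\sum_ka^k\ell(z^k).$$
By (2), the values $\ell(z^k)$ are not all zero. If both signs occur among them, or if $\ell$ is constant, a solution $a\ge0$ always exists. Otherwise, one exists exactly when $z$ lies in the half-space contributed by $j$. This proves (8).

By (F3), the half-spaces in (7) belong to $\mathcal L_i$. Hence $K_i\subseteq\mathcal P_i$, which gives (a).

By (8), equality of the behaviors for all $L$ means that $K_i=\mathcal P_i$ for all $i$. Suppose the crossing condition holds. Then no half-space in $\mathcal L_i$ has a boundary meeting $\operatorname{int}\mathcal P_i$. Each contains a recorded regressor of mode $i$ in its interior, so it contains $\mathcal P_i$. Thus $K_i=\mathcal P_i$. If the crossing condition fails, some half-space in some $\mathcal L_i$ has a boundary meeting $\operatorname{int}\mathcal P_i$, and $K_i\ne\mathcal P_i$. ∎

### C. Proof of Theorem 2

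*(a)* The polyhedra $K_i$ are computable from the data, and they are full-dimensional by (2). On each facet of $K_i$ not contained in $\partial\mathcal Z$, choose a relative interior point. After removing duplicates from $\mathcal L_i$, this takes one linear program per half-space: look for a point on its boundary that satisfies all other inequalities strictly. We show that the crossing condition holds if and only if each chosen point belongs to some other $K_j$.

Suppose $K_j=\mathcal P_j$ for all $j$. A point chosen on $K_i$ lies in $\partial\mathcal P_i\cap\operatorname{int}\mathcal Z$, and hence in another cell.

Suppose instead that $K_i\ne\mathcal P_i$. Some facet inequality of $K_i$ is violated in $\mathcal P_i$, so its hyperplane $E$ meets $\operatorname{int}\mathcal P_i$. The facet is a $(d-1)$-dimensional subset of $E\cap\mathcal P_i$. Its relative interior therefore lies in that of $E\cap\mathcal P_i$, which is $E\cap\operatorname{int}\mathcal P_i$. A point is thus chosen on this facet, and it belongs to no $K_j\subseteq\mathcal P_j$ with $j\ne i$.

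*(b)* Each cell has an adjacent cell, so at most $S-2$ of the hinges $E_{ij}$ meet $\operatorname{int}\mathcal P_i$. Choose a point of $\operatorname{int}\mathcal P_i$ on none of them. For each such hinge, choose a further interior point strictly on the opposite side. Add interior points until there are $\max\{d+1,S-1\}$, and perturb them so that they affinely span $\mathbb R^d$. Both properties persist when the points move in small balls inside $\operatorname{int}\mathcal P_i$, and when further data are added.

*(c)* Appending data leaves the hinges unchanged and can only shorten the lists $\mathcal L_i$. By (8), a measured pair $(\omega,i)$ that is not accepted violates a half-space of $\mathcal L_i$. Appending the pair removes that half-space. The half-spaces of adjacent pairs are never removed, and by (F2) there are at least $2(S-1)$ ordered adjacent pairs. The number of appended pairs is therefore at most
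$$S(S-1)-2(S-1)=(S-1)(S-2).$$

Now let $K=\bigcup_iK_i$. As long as the crossing condition fails, $K\ne\mathcal Z$. Once the current pair has been processed, the current regressor lies in $K$. By controllability, some trajectory leads from it to $\mathcal Z\setminus K$ within $T$ steps. Stop this trajectory at its first regressor outside $K$. By (8) and continuity, each earlier window is accepted for some mode. These windows and the last input determine the final regressor.

A search over (3), with increasing horizon, therefore finds an input of length at most $T$ that is predicted to leave $K$. By Theorem 1(a) and continuity, the system follows this prediction, so at least one pair is appended. Repeating the procedure proves the claim. ∎

### D. Proof of Theorem 3

*Soundness.* Assume (2). If (4) holds, then $h_{lj}(z)>0$. Indeed, $h_{lj}$ is nonpositive on the data of mode $j$, and it is nonnegative and not identically zero on the data of mode $l$. Hence $z\notin\mathcal P_j$. Thus $\mathcal S(z)$ contains every mode whose cell contains $z$, and (5) implies admissibility.

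For a continuous system, (F2) and (F3) show that all cells meeting a given chamber have the same local model. By continuity, this model gives the output on the closure of the chamber. Since $\mathcal S(z')$ contains one of these cells' modes, (6) implies admissibility as well.

*Placing the samples.* Let compact sets $M_j\subseteq\mathcal Z\setminus\mathcal P_j$ be given. We construct at most $\bar N$ balls that guarantee (2) and the exclusion of each $j$ throughout $M_j$.

Assign to each mode $d+1$ affinely independent interior points of its cell. For each adjacent pair $j<l$, assign to $l$ a further $d$ affinely independent points of $\mathcal P_j\cap\mathcal P_l$, and assign their centroid to $j$. In total, at most $\bar N$ points are used.

For adjacent $j$ and $l$, let $\Gamma_{lj}$ be the cone generated by the vectors $\operatorname{col}(z,1)$ of mode $l$ and the vectors $-\operatorname{col}(z,1)$ of mode $j$. Regard $h_{lj}$ as a linear form on $\mathbb R^{d+1}$. The $d+1$ generators chosen for this pair span its kernel, and a positive combination of them is zero. Hence $\Gamma_{lj}$ contains that kernel. It also contains a vector on which $h_{lj}$ is positive, so
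$$\Gamma_{lj}=\{h_{lj}\ge0\}.$$

By (7), every $z\in M_j$ satisfies $\operatorname{col}(z,1)\in\operatorname{int}\Gamma_{lj}$ for some $l$. The interior of a cone with finitely many spanning generators consists of their strictly positive combinations. Such a representation survives small changes of the point and of the generators, as one sees by solving for the coefficients of a basis.

By compactness, all these memberships persist when the assigned points move within small neighborhoods. So does (2). In each neighborhood, choose a ball inside the interior of the assigned cell. Additional data only enlarge the cones, so (4) holds on $M_j$.

*Completeness.* For (a), take $M_j=M\cap\bigcup_{i\ne j}\mathcal P_i$. Then $\mathcal S(z)$ consists of the active mode alone for every $z\in M$.

For (b), fix one point in each of the finitely many chambers, and let $M_j$ consist of those outside $\mathcal P_j$. At each fixed point, every mode that is not excluded has the local model of that chamber. Since the closures of the chambers cover $\mathcal Z$, every admissible window satisfies (6). ∎

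### E. Proof of Theorem 4

We take $n_y=1$; any further outputs are set to zero.

*(a)* Let $y=\max_if_i(z)$, where the $f_i$ are the tangent planes of $\|z\|^2$ at $S$ distinct interior points of $\mathcal Z$. With fewer than $S(d+1)$ windows, some mode $i$ has at most $d$ regressors. Add to $f_i$ a small nonzero affine function that vanishes on them. The unique maximizers at the recorded regressors and at the tangency points do not change. The new system satisfies Assumption 2 and admits the same data, but its input/output behavior is different.

*(b)* We first build two continuous maps with the same local models but different cells. We then reproduce this ambiguity at $n^4$ separate places, using only $O(n^3)$ cells. The initial configuration is a twisted antiprism, reminiscent of Schönhardt's polyhedron [16].

*Step 1: two partitions of $\mathbb R^3$.* Indices $k,l$ are taken modulo 4. Let $R(x_1,x_2,x_3)=(-x_2,x_1,x_3)$ and
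$$v_k=R^k(1,0,1),\qquad r_k=R^k(1,4,-1),\qquad o=(0,0,-1).$$
These vectors satisfy
$$r_k+3v_{k-1}=v_k+v_{k+1}. \tag{9}$$
Define
$$\begin{aligned}A_k&=\operatorname{cone}(v_{k-1},v_k,v_{k+1}),& B_k&=\operatorname{cone}(v_{k+1},v_k,r_k),\\ C_k&=\operatorname{cone}(v_k,r_{k-1},r_k),& D_k&=\operatorname{cone}(r_k,r_{k-1},o).\end{aligned}$$
The determinants of the ordered generators are $2$, $6$, $22$ and $17$, respectively. Moreover,
$$A_0\cup A_2=A_1\cup A_3=V:=\{x:|x_1|+|x_2|\le x_3\}.$$

Among $A_0$, $A_2$ and the twelve cones $B_k,C_k,D_k$, each two-dimensional face occurs twice, with opposite orientations. Since the determinants are positive, the two cones lie on opposite sides of that face. The number of cones containing a generic point is therefore constant.

This number is one near $(0,0,1)$. Indeed, $x_1+x_2>0$ on the generators of $B_0$ and $C_0$, and $x_3<0$ on those of $D_0$. By symmetry, none of the twelve cones contains $(0,0,1)$. Hence these cones and $V$ tile $\mathbb R^3$.

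Each union $A_k\cup B_k$ is convex. Indeed, (9) eliminates either $r_k$ or $v_{k-1}$ from any nonnegative combination of its four generators.

*Step 2: two continuous maps.* Prescribe the values $(-1)^k$ at $v_k$, $3(-1)^k$ at $r_k$, and $0$ at $o$. Interpolate linearly on each cone. Using $A_0,A_2$ gives a map $\Phi^0$, and using $A_1,A_3$ gives a map $\Phi^1$. The pieces agree across common faces, so both maps are continuous by (F2).

On $V$, we have $\Phi^0=2|x_1|-x_3$ and $\Phi^1=x_3-2|x_2|$. Thus
$$\Phi^1-\Phi^0=2\max\{0,\,x_3-|x_1|-|x_2|\}. \tag{10}$$
The prescribed values respect (9), so $A_k$ and $B_k$ carry the same linear function. For $k=0$, the linear functions are as follows.

| Cone | Linear function $\psi$ | Values at $r_0,r_1,r_2,r_3$ |
|---|---|---|
| $B_0$ | $2x_1-x_3$ | $3,\ -7,\ -1,\ 9$ |
| $C_0$ | $(-2x_1+12x_2+13x_3)/11$ | $3,\ 7/11,\ -59/11,\ -3$ |
| $D_0$ | $(-9x_1+15x_2)/17$ | $3,\ 3,\ -3,\ -3$ |

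The remaining ones are $(-1)^k\psi\circ R^{-k}$. The twelve functions are pairwise distinct: their gradients in $(x_1,x_2)$ have different nonzero lengths in different rows, and they turn by a right angle as $k$ increases. The table also shows that
$$\psi(r_l)=3(-1)^l\iff r_l\text{ is a generator of the cone of }\psi. \tag{11}$$

*Step 3: separate copies of $V$.* Let $\Pi\subset\mathbb R^2$ be a regular polygon with vertices $e_1,\dots,e_n$ on the unit circle. Let the *sector* $\Pi_m$ be the part of $\Pi$ where $e_m^\top p$ is maximal. Set
$$\tau(p)=\frac{2\,(1-\max_me_m^\top p)}{1-\cos(\pi/n)}.$$
This function is concave, nonnegative on $\Pi$, affine on each sector, and zero at the vertices. It is at least $2$ at every point common to two sectors, because $\|e_m+e_{m'}\|/2\le\cos(\pi/n)$ for $m\ne m'$.

Let $\mathcal U=[-1,1]^3\times\Pi^4$, write $u=(x,p_0,\dots,p_3)$, and define
$$G(u)=x+\sum_k\tau(p_k)\,r_k .$$
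For $I\in[n]^4$, let
$$\Omega_I=\{u\in\mathcal U:G(u)\in V,\ p_k\in\Pi_{I_k}\text{ for all }k\}.$$
If $G(u)\in V$, its third coordinate gives $\sum_k\tau(p_k)\le x_3\le1$. Each $p_k$ then lies in only one sector. The $n^4$ closed sets $\Omega_I$ are therefore pairwise disjoint, and their union is $G^{-1}(V)$. Each contains a point mapped to $(0,0,1)\in\operatorname{int}V$.

For any choice of bits $\sigma=(\sigma_I)$, define
$$F_\sigma(u)=\Phi^{b}(G(u))-3\sum_k(-1)^k\tau(p_k),$$
where $b=\sigma_I$ on $\Omega_I$ and $b=0$ elsewhere. By (10) and the disjointness of the $\Omega_I$, this map is continuous. We consider the system $y_t=F_\sigma(u_t)$.

*Step 4: the cells.* Let $\Gamma$ be one of the twelve cones $B_k,C_k,D_k$, and let $\psi$ be its linear function. Let $J$ be the set of indices $l$ such that $r_l$ is not a generator of $\Gamma$. Fix a sector $\Pi_{m_l}$ for each $l\in J$, and put
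$$W=\{u\in\mathcal U:G(u)\in\Gamma,\ p_l\in\Pi_{m_l}\text{ for }l\in J\}.$$

The set $W$ is convex. At a convex combination of two of its points, $G$ equals the same combination of their images plus multiples of the $r_l$ with $l\notin J$. These multiples are nonnegative because $\tau$ is concave, and these $r_l$ belong to $\Gamma$. The set $W$ also has nonempty interior, since $G(u)-x$ is small when all the $p_k$ are near vertices.

For $\Gamma=C_k$ or $D_k$, we take $W$ as a cell. For $\Gamma=B_k$, define $W^+$ in the same way with $A_k\cup B_k$ in place of $B_k$. It is convex for the same reason. We then take as a cell
$$W\cup\bigcup_{I:\ \sigma_I\equiv k\ (\mathrm{mod}\ 2)}(W^+\cap\Omega_I). \tag{12}$$

The set (12) is convex too. A segment with endpoints in it lies in $W^+$. Removing $W$ from the segment leaves at most two intervals, each containing an endpoint. Each interval is connected and lies in $G^{-1}(V)$, so it stays in the same $\Omega_I$ as that endpoint. Hence the segment lies in (12).

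All these cells are convex finite unions of polytopes, and thus polytopes. They cover $\mathcal U$, and a generic point lies in exactly one of them. There are $4n^3+8n^2=S$ cells. On each,
$$F_\sigma(u)=\psi(x)+\sum_{l\in J}\big(\psi(r_l)-3(-1)^l\big)\,\tau(p_l).$$
This expression is affine and does not depend on $\sigma$. Its gradient in $x$ identifies $\Gamma$. By (11), its gradient in $p_l$ identifies $m_l$. The local models are therefore pairwise distinct.

*Step 5: counting the samples.* Changing one bit $\sigma_I$ alters the cells and the output only within $\Omega_I$. By (10), it does alter the output there. A dataset with no input in $\Omega_I$ is thus admitted, with the same labels, by two systems that have identical local models and different input/output behaviors. An informative dataset must consequently meet all $n^4$ sets $\Omega_I$. Since $S<7n^3$ for $n\ge3$, the bound follows. ∎

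## References

[1] G. Giacomelli, V. G. Lopez, S. Formentin, M. A. Müller, and V. Breschi. Beyond shrinkage: Foundations of data-driven control for piecewise affine systems. arXiv:2605.23524, 2026.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor. A note on persistency of excitation. *Systems & Control Letters*, 54(4), 2005.

[3] J. Coulson, J. Lygeros, and F. Dörfler. Data-enabled predictive control: In the shallows of the DeePC. *European Control Conference*, 2019.

[4] I. Markovsky and F. Dörfler. Identifiability in the behavioral setting. *IEEE Transactions on Automatic Control*, 68(3), 2023.

[5] A. Padoan, J. Eising, and I. Markovsky. From time series to affine systems. arXiv:2510.22089, 2025.

[6] H. J. van Waarde. Beyond persistent excitation: Online experiment design for data-driven modeling and control. arXiv:2102.11193, 2021.

[7] M. Petreczky and L. Bako. On the notion of persistence of excitation for linear switched systems. arXiv:1103.1349, 2011.

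[8] A. Block, M. Simchowitz, and R. Tedrake. Smoothed online learning for prediction in piecewise affine systems. arXiv:2301.11187, 2023.

[9] J. Xu et al. Error-free approximation of explicit linear MPC through lattice piecewise affine expression. arXiv:2110.00201, 2021.

[10] I. Markovsky and P. Rapisarda. Data-driven simulation and control. *International Journal of Control*, 81(12), 2008.

[11] L. Breiman. Hinging hyperplanes for regression, classification, and function approximation. *IEEE Transactions on Information Theory*, 39(3), 1993.

[12] L. Li, M. L. Littman, and T. J. Walsh. Knows what it knows: A framework for self-aware learning. *International Conference on Machine Learning*, 2008.

[13] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

[14] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14(3), 1965.

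[15] L. Bako. Identification of switched linear systems via sparse optimization. *Automatica*, 47(4), 2011.

[16] E. Schönhardt. Über die Zerlegung von Dreieckspolyedern in Tetraeder. *Mathematische Annalen*, 98, 1928.
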